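# Linear Convergence of Double-Communication Symmetric ADMM via Half-Step Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that the double-communication symmetric ADMM of Huang et al. (2025) converges linearly under metric subregularity. We measure the error after each of the two block updates, and each decrease comes from expanding squares in a single monotonicity inequality. One estimate then gives the Q-linear rate of the distance at integer times and the R-linear rate of the suboptimality at half-integer times. The published Q-linear inequality contains a wrong sign and a wrong constant. We correct both and show by an example that the corrections are necessary. The R-linear rate is proved with exactly the published constant.

## 1 Introduction

Decentralized optimization lets a network of agents fit a common model while each agent keeps its data and talks only to its neighbors. For composite objectives, Huang et al. (2025) proposed Double-Communication Symmetric ADMM (DS-ADMM), which spends two communication rounds per iteration in order to need fewer iterations. Their main result, Theorem 2, asserts linear convergence with explicit constants when the KKT mapping is metrically subregular.

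Their proof passes through a variational inequality, a predictor sequence and three auxiliary block matrices. It also imports three substantial results: global convergence from Gu et al. (2015), a descent inequality from Bai et al. (2018), and R-linear convergence of the iterates from Bai et al. (2019).

We avoid all of these by also looking at the state halfway through an iteration. In a suitable norm, its distance to the solution set lies between those of the two neighboring iterates.

The paper makes three contributions:

- We prove the theorem, including convergence of the iterates, from basic properties of subgradients. No result about ADMM or proximal point methods is used.
- We obtain the published R-linear rate for all admissible parameters. The original derivation of this rate relies on an incorrect eigenvalue bound.
- We show that the Q-linear inequality is false as printed. We prove it after changing one sign in the metric and adding one entry to a minimum.

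### 1.1 Related Work

**Symmetric and Generalized ADMM.** DS-ADMM is a proximal version of symmetric ADMM (He et al., 2016). Its second dual step size is one, so it is also a proximal version of the generalized ADMM of Eckstein & Bertsekas (1992); see Gao & Ma (2016). The full-step descent inequality for this scheme goes back to Fang et al. (2015), and our Lemma 1 splits it in two. The closest earlier rate is Theorem 4.1 of Peng et al. (2022), which quotes that inequality and obtains Q-linear convergence for piecewise linear subdifferentials. Wang et al. (2022) allow semidefinite proximal terms under a calmness assumption, through a longer analysis whose Lyapunov function includes the previous step.

**Linear Convergence from Error Bounds.** Combining descent, a residual bound and an error bound is a classical strategy, which we also follow. See Luque (1984) for the proximal point method, and Han et al. (2018) and Yuan et al. (2020) for ADMM. Ding et al. (2026) give a concise version for ADMM and the primal-dual hybrid gradient method. Our two-sided bound on the objective is the usual one (Boyd et al., 2011, Appendix A).

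**Reordered Updates.** Our half-step norm is suggested by the Douglas–Rachford interpretation of ADMM (Eckstein & Bertsekas, 1992). When the first dual step size is zero, the half-step states follow the reordered ADMM that Sun et al. (2024) identify with a proximal point method. What we add is the joint use of the two norms, which shortens the descent proof and yields the published R-linear constant.

## 2 Preliminaries

### 2.1 Problem Setup

The $n$ agents minimize $\sum_{i=1}^n[f_i(x)+g_i(x)]$ over $x\in\mathbb R^d$, where all $f_i$ and $g_i$ are closed, proper and convex. For stacked vectors $u,v\in\mathbb R^{nd}$, put $f(u)=\sum_i f_i(u_i)$ and $g(v)=\sum_i g_i(v_i)$. The mappings $\partial f$ and $\partial g$ are monotone and have closed graphs. For $M\succ0$ we write $\|x\|_M^2=x^\top Mx$, and $\operatorname{dist}_M$ is the associated distance.

### 2.2 Graph Topology

The network is connected, and its mixing matrix $W$ is symmetric and doubly stochastic, with spectral gap $\rho=1-\max\{|\lambda_2(W)|,|\lambda_n(W)|\}\in(0,1]$. Let $\widetilde W=W\otimes I_d$ and $L=I-\widetilde W^2$, so that $0\preceq L\preceq I$.

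## 3 Method

Fix $\beta>0$, $\tau>0$ and $0<r<1$. DS-ADMM minimizes $f(u)+g(v)$ subject to the consensus constraint $Au=Bv$, using the matrices

$$
A=\begin{pmatrix}\widetilde W\\ I\end{pmatrix},\qquad B=\begin{pmatrix}I\\ \widetilde W\end{pmatrix},\qquad Q=\beta(\tau I+L).
$$

Note that $A^\top A=B^\top B=2I-L$. In global form (Huang et al., 2025, equation (4) with $s=1$), the iteration is

$$
\begin{aligned}
u^{(t+1)}&=\arg\min_u\ f(u)-\langle\lambda^{(t)},Au\rangle+\tfrac\beta2\|Au-Bv^{(t)}\|^2+\tfrac12\|u-u^{(t)}\|_Q^2,\\
\lambda^{(t+\frac12)}&=\lambda^{(t)}-r\beta(Au^{(t+1)}-Bv^{(t)}),\\
v^{(t+1)}&=\arg\min_v\ g(v)+\langle\lambda^{(t+\frac12)},Bv\rangle+\tfrac\beta2\|Au^{(t+1)}-Bv\|^2+\tfrac12\|v-v^{(t)}\|_Q^2,\\
\lambda^{(t+1)}&=\lambda^{(t+\frac12)}-\beta(Au^{(t+1)}-Bv^{(t+1)}).
\end{aligned}\tag{1}
$$

We allow any starting point.

## 4 Convergence Analysis

We measure $\theta=(u,v,\lambda)$ with the matrix

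$$
H=\begin{pmatrix}Q&0&0\\0&Q+\frac{\beta}{1+r}B^\top B&\frac r{1+r}B^\top\\0&\frac r{1+r}B&\frac1{\beta(1+r)}I\end{pmatrix}.
$$

### 4.1 Linear Convergence under Metric Subregularity

The KKT mapping and the solution set are

$$
T_{\rm KKT}(\theta)=\big(\partial f(u)-A^\top\lambda,\ \ \partial g(v)+B^\top\lambda,\ \ Au-Bv\big),\qquad \Omega^*=T_{\rm KKT}^{-1}(0).
$$

We assume $\Omega^*\ne\emptyset$, as the original statement does implicitly.

**Definition 1.** $T_{\rm KKT}$ is *metrically subregular* at $(\bar\theta,0)$, where $\bar\theta\in\Omega^*$, with modulus $c>0$ if $\operatorname{dist}(\theta,\Omega^*)\le c\|R\|$ for all $\theta$ near $\bar\theta$ and all $R\in T_{\rm KKT}(\theta)$.

The constants of Huang et al. (2025) are

$$
\phi=\min\Big\{2\beta\rho,\frac{1-r}\beta\Big\},\qquad \zeta=\frac{2r^2\beta^2+1}{\beta(1+r)}+(2+\tau-r)\beta,
$$

$$
\delta=\max\Big\{6r^2+\frac2{\beta^2},\ 12\beta^2+4+(\tau\beta)^2,\ 3(\tau\beta)^2\Big\},\qquad \epsilon=\frac{\phi}{c^2\delta\zeta}.
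$$

We also set $\phi_\tau=\min\{\phi,\beta\tau\}$ and $\epsilon_\tau=\phi_\tau/(c^2\delta\zeta)$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $T_{\rm KKT}$ be metrically subregular with modulus $c$ at $(\bar\theta,0)$ for every $\bar\theta\in\Omega^*$. Then the iterates (1) converge to some $\theta^\infty\in\Omega^*$, and there are $T,l>0$ such that*

$$
\operatorname{dist}_H^2(\theta^{(t+1)},\Omega^*)\le\frac1{1+\epsilon_\tau}\operatorname{dist}_H^2(\theta^{(t)},\Omega^*)\qquad(t>T),\tag{2}
$$

$$
\big|f(u^{(t)})+g(v^{(t)})-f(u^\infty)-g(v^\infty)\big|\le l\,q^t,\qquad q=\sqrt{\frac1{1+\epsilon}}\qquad(t\ge1).\tag{3}
$$

### 4.2 Comparison with the Published Statement

The hypotheses are those of the published theorem, whose requirement $\epsilon>0$ also excludes $r=1$. Inequality (3) is the published one, apart from an evident misprint there in the sign of $g(v^\infty)$. Inequality (2) differs in two ways.

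First, the published metric, which we call $H_-$, has minus signs in its off-diagonal blocks. Those signs belong to the constraint $Au+Bv=0$.

Second, the published inequality has $\epsilon$ in place of $\epsilon_\tau$. Its proof uses $\lambda_{\min}(Q)\ge2\beta\rho$, whereas $\lambda_{\min}(Q)=\beta\tau$. The two constants agree whenever that eigenvalue bound is true.

Neither change can be dropped, as we prove in Appendix B.

**Proposition 1.** *There is a two-agent problem satisfying the hypothesis of Theorem 1 on which DS-ADMM, started at zero with $\beta=1$ and $r=\tau$, behaves as follows.*

1. *For $\tau=\frac12$, the quantity $\operatorname{dist}^2_{H_-}(\theta^{(t)},\Omega^*)$ grows by the factor $27/25$ from every even $t$ to $t+1$.*
2. *For all small $\tau$, inequality (2) with $\epsilon$ in place of $\epsilon_\tau$ fails at every even $t$.*

## 5 Conclusion

The linear convergence of DS-ADMM follows from one descent identity per block update and an explicit KKT residual. Integer times give the corrected Q-linear inequality, and half-integer times give the published R-linear rate. The proof uses $\rho$ only through $\rho\le1$, so Theorem 1 also holds with $\rho$ replaced by $1$. The network then enters the rates only through the modulus $c$.

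# Appendix

## A Proof of Theorem 1

Put $a_t=u^{(t)}-u^{(t+1)}$, $b_t=v^{(t)}-v^{(t+1)}$ and $p_t=Au^{(t+1)}-Bv^{(t)}$. By the optimality conditions of its two subproblems, (1) is equivalent to

$$
\begin{aligned}
Qa_t+A^\top(\lambda^{(t)}-\beta p_t)&\in\partial f(u^{(t+1)}),&\qquad \lambda^{(t+\frac12)}&=\lambda^{(t)}-r\beta p_t,\\
Qb_t-B^\top\lambda^{(t+1)}&\in\partial g(v^{(t+1)}),&\lambda^{(t+1)}&=\lambda^{(t+\frac12)}-\beta(p_t+Bb_t).
\end{aligned}\tag{4}
$$

The half-step state is $\theta^{(t+\frac12)}=(u^{(t+1)},v^{(t)},\lambda^{(t+\frac12)})$. We rewrite the $H$-norm and define a companion norm for this state:

$$
\begin{aligned}
\|\theta\|_H^2&=\|u\|_Q^2+\|v\|_Q^2+\frac{\|\lambda-\beta Bv\|^2}{\beta(1+r)}+2\langle\lambda,Bv\rangle,\\
\|\theta\|_K^2&:=\|u\|_Q^2+\|v\|_Q^2+\frac{\|\lambda-\beta Au\|^2}{\beta(1+r)}.
\end{aligned}
$$

Below, $t$ is an integer and $k$ ranges over $0,\frac12,1,\frac32,\dots$. Set $(H_k,\varphi_k)=(H,\phi_\tau)$ for integer $k$ and $(H_k,\varphi_k)=(K,\phi)$ otherwise. Define

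$$
D_t=\|a_t\|_Q^2+(1-r)\beta\|p_t\|^2,\qquad D_{t+\frac12}=\|b_t\|_Q^2 .
$$

The first lemma shows that every half-step decreases the error.

**Lemma 1.** *For every $\theta^*\in\Omega^*$ and every $k$,*

$$
\|\theta^{(k)}-\theta^*\|_{H_k}^2-\|\theta^{(k+\frac12)}-\theta^*\|_{H_{k+1/2}}^2\ge D_k .
$$

*Proof.* Write $(u,v,\lambda)=\theta^{(t)}-\theta^*$, $(u^+,v^+,\lambda^+)=\theta^{(t+1)}-\theta^*$ and $\lambda'=\lambda^{(t+\frac12)}-\lambda^*$, and drop the subscript $t$ from $a,b,p$. Since $Au^*=Bv^*$, we have $Bv=Au^+-p$, and the multiplier updates say

$$
(\lambda-\beta Bv)-(1+r)\beta p\;=\;\lambda'-\beta Au^+\;=\;\lambda^+-\beta Bv^+ .
$$

For $k=t$, the difference in the lemma is therefore

$$
\begin{aligned}
&\|u\|_Q^2-\|u^+\|_Q^2+2\langle\lambda-\beta Bv,p\rangle-(1+r)\beta\|p\|^2+2\langle\lambda,Bv\rangle\\
&\qquad=D_t+2\langle Qa+A^\top(\lambda-\beta p),\,u^+\rangle .
\end{aligned}
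$$

For $k=t+\frac12$, it is

$$
\|v\|_Q^2-\|v^+\|_Q^2-2\langle\lambda^+,Bv^+\rangle=D_{t+\frac12}+2\langle Qb-B^\top\lambda^+,\,v^+\rangle .
$$

In each case the last inner product is nonnegative by monotonicity: compare (4) with $A^\top\lambda^*\in\partial f(u^*)$ and $-B^\top\lambda^*\in\partial g(v^*)$. ∎

The second lemma is arithmetic, and serves to match the published constants.

**Lemma 2.** *The following hold, for every vector $x$:*

- (a) $0\prec H\preceq\zeta I$ and $0\prec K\preceq\zeta I$;
- (b) $3\phi\|Qx\|^2\le\delta\|x\|_Q^2$;
- (c) $\phi_\tau\big(\|Qx\|^2+(6\beta^2+2)\|Bx\|^2\big)\le\delta\|x\|_Q^2$;
- (d) $\phi\max\{6r^2\beta^2+2,\ 3\beta^2+1\}\le\delta(1-r)\beta$.

*Proof.* (a) Both matrices are positive definite because $Q\succ0$ and $r<1$. The largest eigenvalue of a positive definite block matrix is at most the sum of those of its diagonal blocks. In both matrices the $(u,v)$-block is block diagonal with entries $Q$ and $Q+\frac\beta{1+r}(2I-L)$, so its eigenvalues are at most $(1+\tau)\beta+\frac\beta{1+r}$. Adding $\frac1{\beta(1+r)}$ for the $\lambda$-block gives $\zeta-\frac{r^2\beta}{1+r}$.

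(b) Since $\phi\beta\le1$ and $\phi\le2\beta$, we have $3\phi\|Q\|\le3\phi\beta(1+\tau)\le3+6\tau\beta^2\le3+(9+\tau^2)\beta^2\le\delta$.

(c) We have $\phi_\tau Q\preceq(\tau\beta)^2I+L$, so $\phi_\tau Q+(6\beta^2+2)(2I-L)\preceq\delta I$. These matrices commute. Multiply by $Q$ and use $Q\succeq\phi_\tau I$ in the second term.

(d) Since $\phi\le(1-r)/\beta$, it suffices to bound both entries by $\delta\beta^2$. For the first, this is the definition of $\delta$. The second exceeds the first only if $\beta^2>\frac13$, and then $3\beta^2+1<6\beta^2$ and $\delta>8$. ∎

The third lemma bounds the KKT residual by the two preceding decreases.

**Lemma 3.** *For every $k$ there is $R^{(k+1)}\in T_{\rm KKT}(\theta^{(k+1)})$ with $\varphi_k\|R^{(k+1)}\|^2\le\delta\,(D_k+D_{k+\frac12})$.*

*Proof.* Inserting the subgradients (4) into $T_{\rm KKT}$ gives

$$
\begin{aligned}
R^{(t+1)}&=\big(Qa_t+\beta A^\top(rp_t+Bb_t),\ \ Qb_t,\ \ p_t+Bb_t\big)&&(t\ge0),\\
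R^{(t+\frac12)}&=\big(Qa_t-(1-r)\beta A^\top p_t,\ \ Qb_{t-1}-r\beta B^\top p_t,\ \ p_t\big)&&(t\ge1).
\end{aligned}
$$

As $\|A\|^2\le2$, Cauchy–Schwarz gives $\|x+A^\top y\|^2\le3\|x\|^2+3\|y\|^2$, and likewise for $B$. Hence

$$
\begin{aligned}
\|R^{(t+1)}\|^2&\le3\|Qa_t\|^2+\|Qb_t\|^2+(6\beta^2+2)\|Bb_t\|^2+(6r^2\beta^2+2)\|p_t\|^2,\\
\|R^{(t+\frac12)}\|^2&\le3\|Qa_t\|^2+3\|Qb_{t-1}\|^2+(3\beta^2+1)\|p_t\|^2 .
\end{aligned}
$$

Apply Lemma 2(b)–(d) to the first line, and Lemma 2(b) and (d) to the second. ∎

*Proof of Theorem 1.* Let $E_k=\operatorname{dist}_{H_k}^2(\theta^{(k)},\Omega^*)$. Lemma 1 gives $E_{k+\frac12}+D_k\le E_k$. Thus $D_k\to0$, and $R^{(k)}\to0$ by Lemma 3.

By Lemma 1 the states are bounded, so they have a cluster point $\theta^\infty$. It lies in $\Omega^*$ because $T_{\rm KKT}$ has a closed graph. The sequence $\|\theta^{(k)}-\theta^\infty\|_{H_k}$ is then nonincreasing and has a subsequence tending to zero, so $\theta^{(k)}\to\theta^\infty$.

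For all large $k$, subregularity at $\theta^\infty$, Lemma 2(a) and Lemma 3 now give

$$
E_{k+1}\;\le\;\zeta c^2\|R^{(k+1)}\|^2\;\le\;\frac{c^2\delta\zeta}{\varphi_k}\,(E_k-E_{k+1}).\tag{5}
$$

For integer $k$, this is (2). For non-integer $k$, it says $E_{k+1}\le q^2E_k$. Since the whole sequence $E_k$ is nonincreasing, $E_k=O(q^{2k})$ along all $k$. The second inequality in (5) then gives $\|R^{(t)}\|=O(q^t)$.

Finally, write $R^{(t)}=(R_1,R_2,R_3)$, where $R_3=Au^{(t)}-Bv^{(t)}$. The subgradient inequalities at $\theta^\infty$ and at $\theta^{(t)}$ give

$$
\begin{aligned}
\langle\lambda^\infty,R_3\rangle&\le f(u^{(t)})+g(v^{(t)})-f(u^\infty)-g(v^\infty)\\
&\le\langle R_1,u^{(t)}-u^\infty\rangle+\langle R_2,v^{(t)}-v^\infty\rangle+\langle\lambda^{(t)},R_3\rangle .
\end{aligned}
$$

The iterates are bounded, so both ends are $O(q^t)$. This proves (3). ∎

## B Proof of Proposition 1

This appendix is not used in the proof of Theorem 1. Let $\mathbf 1_m$ be the all-ones vector in $\mathbb R^m$. Take

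$$
n=2,\quad d=1,\quad W=\tfrac12\mathbf 1_2\mathbf 1_2^\top,\quad f_i(x)=6|x|,\quad g_i(x)=2x,\quad \beta=1,\quad r=\tau\in(0,1).
$$

Then $\rho=1$ and $\theta^*=(0,0,-\mathbf 1_4)\in\Omega^*$. The unique minimizer is $x=0$, so every point of $\Omega^*$ has the form $\theta^*+(0,0,\mu)$ with $B^\top\mu=0$.

**Subregularity.** We use the following theorem of Robinson (1981). If the graph of $\Psi$ is a finite union of convex polyhedra and $\Psi^{-1}(0)\neq\emptyset$, then there are $c,\eta>0$ such that $\operatorname{dist}(\theta,\Psi^{-1}(0))\le c\|R\|$ whenever $R\in\Psi(\theta)$ and $\|R\|\le\eta$.

This applies to $T_{\rm KKT}$. Within distance $c\eta$ of $\Omega^*$, the same bound is trivial when $\|R\|>\eta$. So the hypothesis of Theorem 1 holds. The modulus $c$ is independent of $\tau$, because $T_{\rm KKT}$ is.

**The iterates.** We claim that $\theta^{(t)}=\theta^*+(0,x_t\mathbf 1_2,y_t\mathbf 1_4)$, where the zero start gives $(x_0,y_0)=(0,1)$. For such points, (4) reduces to

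$$
|x_t+y_t-1|\le3,\qquad \tau(x_t-x_{t+1})=2y_{t+1},\qquad y_{t+1}=y_t+\tau x_t+x_{t+1}.
$$

The two equations are solved by

$$
\binom{x_{t+1}}{y_{t+1}}=M\binom{x_t}{y_t},\qquad M=\frac1{2+\tau}\begin{pmatrix}-\tau&-2\\ \tau(1+\tau)&\tau\end{pmatrix},\qquad M^2=-\frac\tau{2+\tau}I .
$$

In particular $(x_1,y_1)=(-2,\tau)/(2+\tau)$, and $|x_t|,|y_t|\le1$ for all $t$. The inequality therefore holds too, which proves the claim.

**The distances.** Since $\mathbf 1_4=B\mathbf 1_2$, the error $\theta^{(t)}-\theta^*$ is orthogonal to every $(0,0,\mu)$ with $B^\top\mu=0$, both for $H_+:=H$ and for $H_-$. Hence $\theta^*$ is the nearest solution in both metrics, and

$$
\operatorname{dist}_{H_\pm}^2(\theta^{(t)},\Omega^*)=2\tau x_t^2+\frac4{1+\tau}\big(x_t^2\pm2\tau x_ty_t+y_t^2\big).
$$

Because $M^2$ is a nonzero multiple of $I$, every even $t$ gives the same ratio as $t=0$:

$$
\frac{\operatorname{dist}_{H_\pm}^2(\theta^{(t+1)},\Omega^*)}{\operatorname{dist}_{H_\pm}^2(\theta^{(t)},\Omega^*)}=\frac{4+2\tau+3\tau^2\mp4\tau^2}{(2+\tau)^2}.
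$$

For $H_-$ and $\tau=\frac12$ the ratio is $27/25$, which proves the first assertion. For $H_+$ it tends to $1$ as $\tau\to0$, while $\epsilon\to1/(48c^2)>0$. This proves the second. ∎
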